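\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cN{\mathcal{N}}
\def\cY{\mathcal{Y}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\Bin{\mathrm{Bin}}
\def\Var{\mathrm{Var}}

\begin{document}

\title{Repeated opinion reversals under anonymous influence:\\
a threshold at one third of anti-conformists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of anonymous influence of Grabisch, Poindron and Rusinowska, agents
simultaneously revise a binary opinion in view of the number of agents saying `yes'.
We ask how fast anti-conformists can drive the conformists, again and again, from a
unanimous `no' to a unanimous `yes' and back. For a society of $n\geq 7$ agents, of whom
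$n^a$ are pure anti-conformists ($0<n^a<n$) and the others pure conformists, we minimize
the mean duration of this round trip over all aggregation rules. The optimum is 2 periods
if $n^a>n/2$, and 4 periods if $(n+2)/3\leq n^a\leq n/2$. If $n^a\leq n/3$, it is
$1+(n-3n^a)^2/n$ up to absolute constant factors. Hence there is a transition from
constant to linear time at one third of anti-conformists, with a critical window of order
$\sqrt n$. The lower bound comes from an inequality on the frequency of large swings of
opinion, which also allows mixed agents.
\end{abstract}

\section{Introduction}

The subject of this paper is the pace at which a society of conformists and
anti-conformists can keep changing its mind. Fashion is the standard example: a minority
that wants to be different is imitated by the majority, then moves away, and is imitated
again.

\citet{GPR} model such a society as a Markov chain. A conformist is the more likely to say
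`yes' the more agents said `yes' in the previous period, and an anti-conformist reacts in
the opposite way. Assuming that agents of the same kind share certain thresholds, they
study the absorbing classes of the chain. One of their main conclusions is that a few
anti-conformists can cause an {\it opinion reversal}: a cascade takes all conformists to
the opposite opinion, where they then stay. That cascade uses rules biased towards one
opinion, and the bias works against the return trip. A fashion cycle needs the same rules
to carry the society in both directions.

\bigskip

This suggests the following questions: {\it How often can the opinion of the conformists
be reversed? How many anti-conformists are needed for reversals to recur at a pace that
does not slow down when the society grows?} The absorbing class does not tell us, because
it records which states recur and not how often.

Theorem~\ref{th:main} answers both questions, the first one up to a constant factor, for
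societies of $n\geq7$ pure agents with both kinds present. It concerns the best possible
choice of rules, which may differ from one agent to another. The critical proportion of
anti-conformists is one third. From $(n+2)/3$ anti-conformists on, the conformists can go
from `no' to `yes' and back every four periods, and this can be improved only when the
anti-conformists are a strict majority. With a proportion at most $1/3-\varepsilon$, a
round trip lasts on average at least a constant times $\varepsilon^2n$ periods, whatever
the rules. A duration of order $n$ can already be obtained with a single anti-conformist.

The lower bound is a case of Theorem~\ref{th:swing}, which also allows mixed agents. In
the pure case it says that the number of `yes'-agents can seldom swing by much more than
the number of anti-conformists, and the number of conformists saying `yes' by much more
than twice that number. The factor two accounts for the proportion one third.

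\bigskip

Section~\ref{sec:model} recalls the model and defines the duration of a round trip.
Section~\ref{sec:results} states and discusses the results. Related work is reviewed in
Section~\ref{sec:lit}, and Section~\ref{sec:conc} concludes. The proofs are in the
appendices.

\section{The model}\label{sec:model}

\subsection{Description of the model}

We follow \citet{GPR}. The society is a set $N$ of $n$ agents, and its state
$S_t\subseteq N$ is the set of agents saying `yes' at time $t$. Agent $i$ has an {\it
aggregation rule} $p_i:\{0,\ldots,n\}\to[0,1]$. If $|S_t|=s$, then each agent $i$ belongs
to $S_{t+1}$ with probability $p_i(s)$, independently of the other agents and of the past.
There are three kinds of agents:
\begin{itemize}
\item {\it conformists} ($i\in N^c$), for whom $p_i$ is nondecreasing, $p_i(0)=0$ and
$p_i(n)=1$;
\item {\it anti-conformists} ($i\in N^a$), for whom $p_i$ is nonincreasing, $p_i(0)=1$ and
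$p_i(n)=0$;
\item {\it mixed agents} ($i\in N^m$), for whom $p_i$ is a convex combination of a
conformist rule, with weight $\alpha_i\in(0,1)$, and an anti-conformist rule.
\end{itemize}
We write $n^c=|N^c|$ and $n^a=|N^a|$. The society is {\it pure} if $N^m=\emptyset$. A pure
society has {\it common influenceability parameters} if the sets $\{s: p_i(s)=0\}$ and
$\{s:p_i(s)=1\}$ depend only on the kind of agent $i$. \citet{GPR} make this assumption.
We do not, except where stated.

Throughout, $c$ and $C$ are positive absolute constants whose values may change from one
occurrence to the next, and $x_+=\max(x,0)$.

\subsection{Passages and round trips}

Fix an absorbing class, that is, a closed communicating class of $(S_t)$, and start the
chain from its stationary distribution. Let $\cA,\cB$ be disjoint collections of states. A
{\it passage} from $\cA$ to $\cB$ is a time interval $[t,u]$ such that $S_t\in\cA$,
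$S_u\in\cB$, and no state in between belongs to $\cA\cup\cB$. Distinct passages from $\cA$
to $\cB$ are disjoint. Their {\it frequency} $\nu(\cA,\cB)$ is the probability that one of
them starts at time 0. By the ergodic theorem, it is almost surely the long-run number of
passages per period on a trajectory absorbed in the class. Passages in the two directions
alternate, so $\nu(\cA,\cB)=\nu(\cB,\cA)$.

Suppose $N^c\neq\emptyset$. The conformists are unanimous on the two collections
\[
\cN=\{S: S\cap N^c=\emptyset\},\qquad \cY=\{S: S\supseteq N^c\}.
\]
The {\it round-trip time} of the class is $\tau=1/\nu(\cN,\cY)\in[2,\infty]$. It is the
long-run mean time that the conformists take to go from a unanimous `no' to a unanimous
`yes' and back. We denote by $\tau^*(n,n^a)$ the infimum of $\tau$ over all pure societies
with $n$ agents and $n^a$ anti-conformists, and over all their absorbing classes.

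\subsection{Basic properties of the number of `yes'-agents}

The process $X_t=|S_t|$ is a Markov chain on $\{0,\ldots,n\}$. Given $X_t=s$, the law
$P_s$ of $X_{t+1}$ has mean and variance
\[
F(s)=\sum_{i\in N}p_i(s),\qquad v(s)=\sum_{i\in N}p_i(s)(1-p_i(s))\leq n/4 .
\]
Define the {\it weight of anti-conformism} by
\[
w=n^a+\sum_{i\in N^m}(1-\alpha_i).
\]
It bounds the sum of the total decreases of the rules. Moreover, every rule has total
variation at most 1. Therefore
\begin{equation}\label{eq:var}
\sum_{s=0}^{n-1}\big(F(s)-F(s+1)\big)_+\leq w,\qquad
\sum_{s=0}^{n-1}|v(s+1)-v(s)|\leq n .
\end{equation}

We call a real number $z$ a {\it regular level} if there is
$\theta(z)\in\{0,\ldots,n-1\}$ such that
\[
F(s)<z\ \text{ for all } s\leq\theta(z),\qquad F(s)>z\ \text{ for all } s>\theta(z).
\]
A number between $\min F$ and $\max F$ is regular unless it is a value of $F$ or satisfies
$F(s+1)<z<F(s)$ for some $s$. By (\ref{eq:var}), we obtain the following fact.
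\begin{itemize}
\item[(R)] The levels in $[\min F,\max F]$ that are not regular have Lebesgue measure at
most $w$.
\end{itemize}

\section{Frequency of opinion reversals}\label{sec:results}

\subsection{An example}

Take a large pure society with a fixed proportion of anti-conformists, strictly between
$1/3$ and $1/2$. The anti-conformists say `yes' if and only if $s<n/2$. The conformists
say `no' if $s<n^a$, say `yes' if $s>n^c$, and toss a fair coin otherwise.

Start from the state $N^a$. The anti-conformists keep saying `yes', and about half of the
conformists join them. Since $n^a+n^c/2>n^c$, the state after that is $N^c$. Now the
anti-conformists keep saying `no', and about half of the conformists join them. Since
$n^c/2<n^a$, the society returns to $N^a$. This round trip takes four periods and fails
with exponentially small probability. Both inequalities express that $n^a>n/3$. We show
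next that no other rules, however heterogeneous, can lower this proportion.

\subsection{The pure case ($N^m=\emptyset$)}

\begin{Theorem}\label{th:main}
Let $n\geq7$ and $0<n^a<n$.
\begin{enumerate}
\item[(i)] If $n^a>n/2$, then $\tau^*(n,n^a)=2$.
\item[(ii)] If $(n+2)/3\leq n^a\leq n/2$, then $\tau^*(n,n^a)=4$.
\item[(iii)] In all cases,
\[
c\left(1+\frac{(n-3n^a)_+^2}{n}\right)\leq\tau^*(n,n^a)\leq
C\left(1+\frac{(n-3n^a)_+^2}{n}\right).
\]
\end{enumerate}
The three statements remain true if the infimum is restricted to societies with common
influenceability parameters.
\end{Theorem}

The proof is given in Appendix~\ref{app:main}. We make some comments.
\begin{enumerate}
\item The optimal round-trip time stays bounded as $n$ grows if and only if
$n^a\geq n/3-O(\sqrt n)$. A shortfall of $n^{\beta}$ anti-conformists with respect to
$n/3$, where $1/2<\beta<1$, gives a time of order $n^{2\beta-1}$.
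\item Between one anti-conformist and, say, $0.3\,n$ of them, the optimal time changes
only by a bounded factor. The order $n$ is attained there with one rule shared by all
conformists and one rule shared by all anti-conformists.
\item The optimum in (ii) is attained by a deterministic cycle of length 4, in which
agents of the same kind have different thresholds. This is consistent with Lemma~2 of
\citet{GPR}, which excludes periods larger than 3 under common influenceability parameters.
\item The last assertion is proved with societies whose only absorbing class is $2^N$, the
situation called chaos by \citet{GPR}. The transition at one third thus takes place inside
a single case of their classification.
\end{enumerate}

\subsection{Swings of opinion in the general case}

We now allow mixed agents, and swings that stop short of unanimity.

\begin{Theorem}\label{th:swing}
Consider any society with weight of anti-conformism $w$, any of its absorbing classes, and
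real numbers $x<y$.
\begin{enumerate}
\item[(i)] If $y-x>w$, then
\[
\nu\big(\{S:|S|\leq x\},\{S:|S|\geq y\}\big)\leq\frac{Cn}{(y-x-w)^2}.
\]
\item[(ii)] If $y-x>2w$, then
\[
\nu\big(\{S:|S\cap N^c|\leq x\},\{S:|S\cap N^c|\geq y\}\big)\leq\frac{Cn}{(y-x-2w)^2}.
\]
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:swing}.

Neither $w$ nor $2w$ can be replaced by a smaller multiple of $w$. In a pure society, the
cycle $\emptyset\to N^a\to\emptyset$ of \citet{GPR} has amplitude $n^a$. If $n^a\geq3$,
the cycle of Section~\ref{sec:cycles} reverses $2n^a-2$ conformists back and forth every
four periods, and it is unaffected by adding conformists who say `yes' only when $s=n$.

The reason for the theorem is the following. Without randomness, a regular level could be
crossed in one direction only. Repeated crossings thus depend on random fluctuations, which
have size $O(\sqrt n)$. By (R), a swing that exceeds $w$ by $\Delta$ has to cross regular
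levels of total length about $\Delta$ or more, and a random walk with such steps needs time
$\Delta^2/n$ to cover that distance. The main task is to exclude a faster, directed motion.
The chain is in general neither reversible nor monotone, so it might use one set of states
on the way up and another one on the way down. We show that two transition laws with
comparable variances overlap too much for this, and that by (\ref{eq:var}) the variance
cannot change often enough to help.

\section{Related literature}\label{sec:lit}

Anonymous influence among conformists is studied by \citet{FGR}, and \citet{GPR} add
anti-conformists. \citet{GL} introduce anti-conformists in the threshold model of
\citet{Gra} and look for absorbing states, cycles and cascades. For asynchronous threshold
dynamics, \citet{RR} describe invariant sets in which a population of coordinators and
anti-coordinators oscillates. \citet{AR} show that fluctuations of the proportions vanish
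in large populations of conformists, nonconformists and imitators. To our knowledge, the
optimal frequency of reversals has not been considered in this literature.

Recurrent switches of the majority are known for particular asynchronous rules, such as
those of \citet{Kir} and \citet{KS}. \citet{NCS} compute waiting times between switches in
a Sznajd model with anti-conformity on the complete graph. They also find a critical value
$1/3$, but it has another meaning: it is the ratio of two rates at which their rule stops
being bistable.

The closest bounds that hold uniformly over a class of rules come from distributed
computing, where a source agent has to spread his opinion. \citet{BCK} prove that any
memoryless rule needs $\Omega(n^2)$ single-agent updates. The idea that a one-dimensional
chain cannot be fast in both directions is already the basis of their proof, which uses the
formulas for birth and death chains. These formulas do not apply to simultaneous updating,
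and in fact a non-monotone rule with large samples then succeeds in polylogarithmic time
\citep{BCP}. \citet{DV} obtain an almost linear lower bound for simultaneous updating when
each agent samples a bounded number of opinions. \citet{Mos} determines consensus times for
a fixed monotone rule under asynchronous updating. Theorem~\ref{th:swing} treats
simultaneous updating with heterogeneous rules that may depend on the exact number of
`yes'-agents, and it allows a weight of anti-conformism proportional to $n$.

We use several classical tools. Identities (\ref{eq:energy}) and (\ref{eq:flux}) below
belong to the potential theory of non-reversible chains; see \citet{MSV} and \citet{GaL}.
Lemma~\ref{lem:test} is an approximate substitute for the optimality of threshold tests
under a monotone likelihood ratio \citep{KR}. The chain of Lemma~\ref{lem:draw} is a
variant of the Wright--Fisher chain, read on a discrete version of the arcsine scale.

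\section{Concluding remarks}\label{sec:conc}

A small group of anti-conformists can reverse the opinion of the conformists once. To do so
repeatedly, at a pace independent of the size of a pure society, it must make up about a
third of the population, and with suitable rules this is enough.

Theorem~\ref{th:swing} also gives a restriction on data that requires no knowledge of the
rules. Suppose that a society follows the model, and that in the long run its number of
`yes'-agents travels back and forth between two values at distance $D$ once every $\tau$
periods. Then its weight of anti-conformism is at least $D-C\sqrt{n\tau}$.

We have not optimized the constants. In particular, we do not know whether
$\tau^*(n,n^a)/n$ has a limit when $n^a/n$ tends to a number smaller than $1/3$.

\appendix

\section{Proof of Theorem~\ref{th:swing}}\label{app:swing}

We first compare two transition laws. We then bound the frequency of passages in terms of
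the regular levels to be crossed, and conclude with (R).

\subsection{Overlap of two transition laws}

The next lemma says that no set separates two laws of comparable variances much better than
a given half-line does.

\begin{Lemma}\label{lem:test}
There are absolute constants $v_0\geq1$ and $c_0>0$ with the following property. Let $P,Q$
be laws of sums of $n$ independent Bernoulli variables, with means $m_P\leq m_Q$ and
variances in $[\sigma^2/2,\sigma^2]$, where $\sigma^2\geq v_0$. Let $\theta\in\ZZ$,
$a=P((\theta,\infty))$ and $b=Q((-\infty,\theta])$. Then, for every $U\subseteq\ZZ$,
\[
P(U)\geq c_0a^{3/2}\qquad\text{or}\qquad Q(\ZZ\setminus U)\geq c_0b^{3/2}.
\]
\end{Lemma}

\begin{proof}
Let $\Pi$ be one of the two laws, with mean $m$. We have
$|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$, so the characteristic function of $\Pi$ has modulus
at most $e^{-\sigma^2t^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion gives
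\begin{equation}\label{eq:lip}
|\Pi(x)-\Pi(x-1)|\leq C/\sigma^2\qquad(x\in\ZZ).
\end{equation}
Let $|x-m|\leq4\sigma$ and $0<\varepsilon<1$. The mass of $[x,x+\varepsilon\sigma]$ is at
least $c\varepsilon-C/\sigma$ by the Berry--Esseen theorem, and at most
$(\varepsilon\sigma+1)(\Pi(x)+C\varepsilon/\sigma)$ by (\ref{eq:lip}). Choosing
$\varepsilon$ small and then $v_0$ large, we get $\Pi(x)\geq c/\sigma$ for all such $x$.

As a convolution of Bernoulli laws, $\Pi$ is log-concave and its support is an interval. On
the support, $\Pi(x)/\Pi([x,\infty))$ is therefore nondecreasing and
$\Pi(x)/\Pi((-\infty,x])$ is nonincreasing. It follows that
\begin{align}
\Pi(x)&\geq (c/\sigma)\,\Pi([x,\infty))&&\text{for all integers } x\geq m-4\sigma,
\label{eq:haz1}\\
\Pi(x)&\geq (c/\sigma)\,\Pi((-\infty,x])&&\text{for all integers } x\leq m+4\sigma.
\label{eq:haz2}
\end{align}

The reflection $x\mapsto n-x$ exchanges the roles of the two laws, so we may assume
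$0<a\leq b$. Then $\theta\geq m_P-2\sigma$, since otherwise Chebyshev's inequality would
give $a\geq3/4$ and $b\leq1/4$. Let $W=\ZZ\cap[m_P-4\sigma,\theta]$. At least $\sigma$
points $x$ of $W$ satisfy $x\leq m_P-2\sigma$, and by (\ref{eq:haz2}) each of them has
$Q(x)\geq(c/\sigma)(b-Q(W))$. Hence $Q(W)\geq c_1b$ for an absolute constant $c_1>0$. For
every $x\in W$, (\ref{eq:haz1}) and (\ref{eq:lip}) give
\[
P(x)\geq\frac{ca}{\sigma},\qquad
Q(x)^2=\sum_{y\leq x}\big(Q(y)-Q(y-1)\big)\big(Q(y)+Q(y-1)\big)\leq\frac{Cb}{\sigma^2}.
\]
If $Q(\ZZ\setminus U)\geq c_1b/2$, the second alternative holds. Otherwise
$Q(U\cap W)\geq c_1b/2$, so $U\cap W$ has at least $c\sigma\sqrt b$ elements. Then
$P(U)\geq ca\sqrt b\geq ca^{3/2}$.
\end{proof}

\subsection{Crossing regular levels}

Let $\mu$ be the law of $X_0$, the chain being stationary in the chosen absorbing class.
For disjoint sets $A,B\subseteq\{0,\ldots,n\}$, let $\nu_X(A,B)$ be the frequency of
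passages of $(X_t)$ from $A$ to $B$. We write $|G|$ for the Lebesgue measure of a set
$G\subseteq\RR$, and $\EE_s,\Var_s$ for the mean and variance given $X_0=s$.

\begin{Proposition}\label{prop:cross}
Let $A,B\subseteq\{0,\ldots,n\}$ be nonempty and disjoint, and let $G$ be the set of
regular levels $z$ such that $\max A\leq\theta(z)<\min B$. Then
$\nu_X(A,B)\,|G|^2\leq Cn$.
\end{Proposition}

\begin{proof}
Put $\nu=\nu_X(A,B)$, which we may assume positive, and $\xi=X_1-F(X_0)$. For $z\in G$, let
\[
\chi_z=\mathbf{1}_{\{X_0\leq\theta(z)\}}-\mathbf{1}_{\{X_1\leq\theta(z)\}},
\qquad \rho_z(s)=\EE_s|\chi_z| .
\]
Thus $\rho_z(s)$ is the probability of jumping from $s$ to the other side of
$\theta(z)+1/2$. By stationarity, $\PP(\chi_z=1)=\PP(\chi_z=-1)$.

\medskip\noindent{\it Step 1: one jump crosses few regular levels.}
The function $\phi(y)=|G\cap(-\infty,y]|$ is nondecreasing and 1-Lipschitz. The function
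\[
\psi(s)=\phi(F(s))=|\{z\in G:\theta(z)<s\}|
\]
is nondecreasing as well. Among all pairs $(U_1,U_2)$ with given marginals, a comonotone
pair minimizes $\EE|U_1-U_2|^8$ \citep{CSS}. The pair $(\phi(X_1),\psi(X_1))$ is comonotone
and, by stationarity, has the same marginals as $(\phi(X_1),\psi(X_0))$. Therefore
\[
\|\phi(X_1)-\psi(X_1)\|_8\leq\|\phi(X_1)-\psi(X_0)\|_8\leq\|\xi\|_8\leq C\sqrt n,
\]
where the last bound follows from Hoeffding's inequality. By the triangle inequality,
$\|\psi(X_1)-\psi(X_0)\|_8\leq C\sqrt n$. Hence
$L(s)=(\EE_s|\psi(X_1)-\psi(s)|^8)^{1/8}$ satisfies
\begin{equation}\label{eq:L}
\sum_s\mu(s)L(s)^2\leq Cn .
\end{equation}
If $\chi_z\neq0$, then $z$ lies between $F(X_0)$ and $F(X_1)$, so $\phi(z)$ lies between
$\psi(X_0)$ and $\psi(X_1)$. By Markov's inequality,
$\rho_z(s)\leq L(s)^8/|\phi(z)-\psi(s)|^8$. Since $\phi$ maps Lebesgue measure on $G$ to
Lebesgue measure on $[0,|G|]$,
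\begin{equation}\label{eq:rho}
\int_G\rho_z(s)^{1/4}\,dz\leq\int_\RR\min\big(1,L(s)^2/u^2\big)\,du=4L(s).
\end{equation}

\medskip\noindent{\it Step 2: the flux through a level.}
Let $h(s)$ be the probability that the chain started at $s$ visits $B$ before $A$, time 0
included, and put $h=0$ outside $\{0,\ldots,n\}$. Let $\bar h(s)=\EE_sh(X_1)$ and
$V(s)=\Var_s\,h(X_1)$. We have $h=0$ on $A$, $h=1$ on $B$, and $\bar h=h$ at all other
states. By the definition of $\nu$ and by stationarity,
\[
\nu=\sum_{s\in A}\mu(s)\bar h(s)=\sum_{s\in B}\mu(s)(1-\bar h(s)).
\]
Using stationarity again,
\begin{equation}\label{eq:energy}
\sum_s\mu(s)V(s)=\sum_s\mu(s)\big(h(s)^2-\bar h(s)^2\big)
\leq\sum_{s\in B}\mu(s)\big(1-\bar h(s)^2\big)\leq2\nu .
\end{equation}
Moreover, for every $z\in G$ and every constant $\gamma$,
\begin{equation}\label{eq:flux}
\nu=\sum_{s\leq\theta(z)}\mu(s)\big(\bar h(s)-h(s)\big)=\EE[h(X_1)\chi_z]
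=\EE[(h(X_1)-\gamma)\chi_z].
\end{equation}

\medskip\noindent{\it Step 3: blocks of comparable variance.}
Call an interval of $\{0,\ldots,n\}$ admissible if it is a singleton, or if on this
interval $\min v\geq v_0$ and $\min v\geq\frac12\max v$. Partition $\{0,\ldots,n\}$ from
left to right into admissible blocks $E_1,\ldots,E_J$, each as long as possible, and put
$v_j=\max_{E_j}v$. For $j<J$, the interval formed by $E_j$ and the next point is not
admissible. So $v_j$ is at most $v_0$ plus twice the oscillation of $v$ on that interval.
By (\ref{eq:var}),
\begin{equation}\label{eq:blocks}
\sum_jv_j\leq nv_0+2n+n/4\leq Cn .
\end{equation}

Fix $z\in G$, let $E(z)$ be the block containing $\theta=\theta(z)$, and put
\[
\eta(z)=\PP\big(\chi_z\neq0,\ X_0\notin E(z)\big).
\]
We claim that
\begin{equation}\label{eq:level}
\nu\leq C\sum_s\mu(s)\sqrt{V(s)}\,\rho_z(s)^{1/4}+\eta(z).
\end{equation}
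Let $E^-$ and $E^+$ be the sets of $s\in E(z)$ with $\rho_z(s)>0$ that satisfy
$s\leq\theta$ and $s>\theta$, respectively. For such $s$, define
\[
r_s=2\sqrt{V(s)/c_0}\;\rho_z(s)^{-3/4},\qquad U_s=\{x\in\ZZ:|h(x)-\bar h(s)|>r_s\}.
\]
By Chebyshev's inequality, $P_s(U_s)<c_0\rho_z(s)^{3/2}$, and this also holds if $V(s)=0$.

Let $s\in E^-$ and $s'\in E^+$. Then $E(z)$ is not a singleton and $F(s)<z<F(s')$, so
Lemma~\ref{lem:test} applies to $P_s$ and $P_{s'}$, with $a=\rho_z(s)$ and $b=\rho_z(s')$.
Taking $U=U_s$, we see that $\ZZ\setminus U_s$ is not contained in $U_{s'}$. For a point
$x$ outside $U_s\cup U_{s'}$ we have
\[
\bar h(s)-r_s\leq h(x)\leq\bar h(s')+r_{s'} .
\]
Let $\gamma$ be the largest of 0 and the numbers $\bar h(s)-r_s$, $s\in E^-$. Then
$\gamma\in[0,1]$, $\bar h(s)-\gamma\leq r_s$ on $E^-$, and $\gamma-\bar h(s)\leq r_s$ on
$E^+$. Now $\chi_z\geq0$ if $X_0\in E^-$, and $\chi_z\leq0$ if $X_0\in E^+$. By the
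Cauchy--Schwarz inequality, for $s\in E^-\cup E^+$,
\[
\EE_s[(h(X_1)-\gamma)\chi_z]\leq\sqrt{V(s)\rho_z(s)}+r_s\rho_z(s)
\leq C\sqrt{V(s)}\,\rho_z(s)^{1/4}.
\]
The other states of $E(z)$ contribute nothing to the last expression in (\ref{eq:flux}).
The states outside $E(z)$ contribute at most $\eta(z)$, because $|h-\gamma|\leq1$. This
proves (\ref{eq:level}).

\medskip\noindent{\it Step 4: jumps from other blocks.}
We show that
\begin{equation}\label{eq:eta}
\int_G\min(\nu,\eta(z))\,dz\leq C\sqrt{\nu n}.
\end{equation}
If $J=1$, then $\eta=0$. Otherwise put, for $z\in G$,
\[
\delta(z)=\min_{s\notin E(z)}|F(s)-z|,\qquad D_z(s)=\max\big(|F(s)-z|,\delta(z)\big).
\]
We first check that
\begin{equation}\label{eq:noise}
\eta(z)\leq2\,\PP\big(|\xi|\geq D_z(X_0)/2\big).
\end{equation}
Write $\theta'=\theta(z)+1/2$. There are three cases.
\begin{itemize}
\item Suppose $|\theta'-z|\leq\delta(z)/2$. If $X_0\notin E(z)$ and $\chi_z=1$, then
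$F(X_0)=z-D_z(X_0)$ and $X_1>\theta'\geq z-\delta(z)/2$, so $\xi\geq D_z(X_0)/2$. In the
same way, $X_0\notin E(z)$ and $\chi_z=-1$ imply $\xi\leq-D_z(X_0)/2$.
\item Suppose $\theta'-z>\delta(z)/2$. Whenever $\chi_z=1$, we have $F(X_0)<z$ and
$X_1>z+\delta(z)/2$, so $\xi\geq D_z(X_0)/2$. It remains to note that
$\eta(z)\leq\PP(\chi_z\neq0)=2\PP(\chi_z=1)$.
\item Suppose $z-\theta'>\delta(z)/2$. The previous argument applies with $\chi_z=-1$.
\end{itemize}
This proves (\ref{eq:noise}).

Let $\Lambda_j$ consist of the following numbers, of which there are at most four: the
minimum and the maximum of $F$ on $E_j$, the maximum of $F$ to the left of $E_j$ (if
$j>1$), and the minimum of $F$ to the right of $E_j$ (if $j<J$). For $s\in E_j$ we have
$D_z(s)\geq\mathrm{dist}(z,\Lambda_j)$. Indeed, if $E_j\neq E(z)$, then $F(E_j)$ lies on
one side of $z$, and one of the first two numbers is at least as close to $z$ as $F(s)$.
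If $E_j=E(z)$, then $\delta(z)$ is the distance from $z$ to one of the last two numbers. By
(\ref{eq:noise}) and Chebyshev's inequality,
\[
\eta(z)\leq\sum_j\sum_{\lambda\in\Lambda_j}\frac{8\mu(E_j)v_j}{(z-\lambda)^2}.
\]
The map $\min(\nu,\cdot)$ is subadditive on $[0,\infty)$, and
$\int_\RR\min(\nu,b/u^2)\,du=4\sqrt{\nu b}$ for $b\geq0$. So the left side of
(\ref{eq:eta}) is at most $16\sum_j\sqrt{8\nu\mu(E_j)v_j}$. The Cauchy--Schwarz inequality
and (\ref{eq:blocks}) give (\ref{eq:eta}).

\medskip\noindent{\it Step 5: conclusion.}
Inequality (\ref{eq:level}) remains true with $\min(\nu,\eta(z))$ in place of $\eta(z)$. We
integrate it over $G$ and use (\ref{eq:rho}) and (\ref{eq:eta}). With the Cauchy--Schwarz
inequality, (\ref{eq:L}) and (\ref{eq:energy}), we obtain
\[
\nu|G|\leq C\sum_s\mu(s)\sqrt{V(s)}\,L(s)+C\sqrt{\nu n}\leq C\sqrt{\nu n}.\qedhere
\]
\end{proof}

\subsection{End of the proof}

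(i) Put $\Delta=y-x-w$ and
\[
A=\{s:F(s)\leq x+\Delta/4\},\qquad B=\{s:F(s)\geq y-\Delta/4\}.
\]
Call a time $t$ exceptional if $|X_t-F(X_{t-1})|>\Delta/4$. By Chebyshev's inequality, this
has probability at most $4n/\Delta^2$. Let $[t,u]$ be one of the passages counted in (i).
Either $t$ or $u$ is exceptional, or $X_{t-1}\in A$ and $X_{u-1}\in B$. In the second case
$[t-1,u-1]$ contains a passage from $A$ to $B$. As distinct passages are disjoint, the
frequency in (i) is at most
\begin{equation}\label{eq:red}
\nu_X(A,B)+4n/\Delta^2 .
\end{equation}
If $A$ or $B$ is empty, the first term vanishes. Otherwise the interval
$(x+\Delta/4,y-\Delta/4)$ is contained in $[\min F,\max F]$, has length $w+\Delta/2$, and
all its regular levels belong to $G$. So $|G|\geq\Delta/2$ by (R), and
Proposition~\ref{prop:cross} gives the result.

\medskip

(ii) Put $\Delta=y-x-2w$ and $F^c=\sum_{i\in N^c}p_i$. Define $A$ and $B$ as above with
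$F^c$ in place of $F$, and call $t$ exceptional if $|S_t\cap N^c|$ differs from
$F^c(X_{t-1})$ by more than $\Delta/4$. The same argument bounds the frequency in (ii) by
(\ref{eq:red}), and we may again assume that $A$ and $B$ are nonempty. Since $F^c$ is
nondecreasing, $s_0=\max A$ is smaller than $s_1=\min B$. The total decrease of $F-F^c$ is
at most $w$, so
\[
F(s_1)-F(s_0)\geq F^c(s_1)-F^c(s_0)-w\geq w+\Delta/2 .
\]
All regular levels in $(F(s_0),F(s_1))$ belong to $G$. Hence $|G|\geq\Delta/2$ by (R), and
Proposition~\ref{prop:cross} applies. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first prove the lower bounds. We then construct societies in which {\it every} absorbing
class satisfies the required upper bound. Finally, we perturb these societies so that they
have common influenceability parameters.

\subsection{Lower bounds}

We always have $\tau\geq2$. If $n>3n^a$, then Theorem~\ref{th:swing}(ii) with $x=0$,
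$y=n^c$ and $w=n^a$ gives $\tau\geq c(n-3n^a)^2/n$. This proves the lower bounds in (i) and
(iii). The next lemma gives the one in (ii).

\begin{Lemma}
In a pure society with $n^a\leq n^c$, every absorbing class has $\tau\geq4$.
\end{Lemma}

\begin{proof}
Put $\nu=1/\tau$, $x=\PP(S_0\in\cN)$, $y=\PP(S_0\in\cY)$, and
\[
\beta_0=\prod_{i\in N^c}(1-p_i(n^a)),\qquad\beta_1=\prod_{i\in N^c}p_i(n^a).
\]
A state in $\cN$ has size at most $n^a$. By monotonicity, the next state is in $\cN$ with
probability at least $\beta_0$, and in $\cY$ with probability at most $\beta_1$. A state in
$\cY$ has size at least $n^c\geq n^a$. So the next state is in $\cY$ with probability at
least $\beta_1$, and in $\cN$ with probability at most $\beta_0$.

Each of $\cN$ and $\cY$ is left with frequency at least $\nu$. Hence $\nu\leq x(1-\beta_0)$
and $\nu\leq y(1-\beta_1)$. Subtracting the direct moves between the two collections, we
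also get
\[
1-x-y=\PP(S_1\notin\cN\cup\cY)\geq(\nu-x\beta_1)+(\nu-y\beta_0).
\]
Therefore
\[
1\geq2\nu+x(1-\beta_1)+y(1-\beta_0)\geq2\nu+2\sqrt{x(1-\beta_0)\,y(1-\beta_1)}\geq4\nu .
\qedhere
\]
\end{proof}

\subsection{Cycles}\label{sec:cycles}

Suppose $n^a>n^c$. Let the conformists say `yes' if and only if $s\geq n^a$, and the
anti-conformists if and only if $s<n^a$. The only absorbing class is the cycle
$N^a\to N^c\to N^a$, which appears in \citet{GPR}. This proves (i).

A nondecreasing integer function of $s$ that goes from 0 at $s=0$ to $m$ at $s=n$ is a sum
of $m$ conformist rules with values in $\{0,1\}$. The analogous statement holds for
anti-conformists. We may thus describe a group of deterministic agents by the number of its
members who say `yes'. In the two tables below we omit $s=0$, where the next state is
always $N^a$.

Suppose $(n+2)/3\leq n^a\leq n/2$, that is, $n^a\leq n^c\leq2n^a-2$. Put
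$u=\min(n^a,n^c-1)$. Then $3\leq u<n^c\leq2u-2$; for $n^a=n^c$ this uses $n\geq7$. Consider
the following society.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
present size & conformists & anti-conformists & next size\\ \hline
$1\leq s<u$ & $0$ & $u$ & $u$\\
$s=u$ & $n^c+1-u$ & $u$ & $n^c+1$\\
$u<s<n^c$ & $n^c+1-u$ & $0$ & $n^c+1-u$\\
$s=n^c$ & $u-1$ & $0$ & $u-1$\\
$s>n^c$ & $n^c$ & $0$ & $n^c$\\ \hline
\end{tabular}
\end{center}
The second column is nondecreasing because $n^c+1-u\leq u-1$. Every trajectory of sizes
enters the cycle
\[
u\to n^c+1\to n^c\to u-1\to u .
\]
In this cycle, the state of size $u$ belongs to $\cN$ and the state of size $n^c$ belongs
to $\cY$. So $\tau=4$, which proves (ii).

\subsection{Random round trips}

It remains to prove the upper bound in (iii) when $n^c\geq2n^a-1$. We use a group of $M$
conformists whose number of `yes' moves like a random walk on a suitable scale.

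\begin{Lemma}\label{lem:draw}
Let $M,j$ be integers with $1\leq j\leq M/2$, and let $I=\{j,\ldots,M-j\}$. There exist a
number $R$ with $2\leq R\leq C(1+(M-2j)/\sqrt M)$, and nondecreasing functions
$q:I\to(0,1)$ and $g:\{0,\ldots,M\}\to[0,R]$, with $g=0$ below $I$ and $g=R$ above $I$,
such that for $y\in I$ and $Z\sim\Bin(M,q(y))$,
\[
\EE g(Z)=g(y),\qquad\Var\,g(Z)\geq1/500 .
\]
\end{Lemma}

\begin{proof}
For $0<y<M$, put $d(y)=(\pi\min(y,M-y))^{-1/2}<3/5$. The probability that $\Bin(M,p)$
equals $y$ is largest for $p=y/M$. By Stirling's bounds, it is at most
$\sqrt{M/(2\pi y(M-y))}\leq d(y)$.

Define $g(j)=1$, $g(y)=g(y-1)+d(y)$ for $j<y\leq M-j$, and $R=g(M-j)+1$. If $j\geq M/4$,
each of these $M-2j$ increments is at most $C/\sqrt M$. If $j<M/4$, their sum is at most
$C\sqrt M\leq 2C(M-2j)/\sqrt M$. This gives the bound on $R$.

The mean of $g$ under $\Bin(M,p)$ increases continuously and strictly from 0 to $R$ as $p$
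goes from 0 to 1. Let $q(y)$ be the value of $p$ at which it equals $g(y)$. Then $q$ is
increasing. The integers $y'$ with $|g(y')-g(y)|\leq1/10$ form an interval
$\{y_1,\ldots,y_2\}\subseteq I$. The probability that $Z$ lies in it is at most
$d(y_1)+g(y_2)-g(y_1)\leq4/5$. So the variance is at least $\frac15\cdot\frac1{100}$.
\end{proof}

Suppose that a society produces, from any initial state, successive {\it draws}
$Z_1,Z_2,\ldots$ with the following properties.
\begin{itemize}
\item[(D1)] At most five periods elapse before the first draw and between consecutive
draws.
\item[(D2)] Given the past, $Z_{i+1}$ has law $\Bin(M,q(y))$ for some $y\in I$, and $y=Z_i$
whenever $Z_i\in I$.
\item[(D3)] After a draw above $I$, the state is in $\cY$ within three periods. After a
draw below $I$, it is in $\cN$ within three periods.
\end{itemize}
As long as $Z_i\leq M-j$, the conditional mean of $g(Z_{i+1})^2$ is at least
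$g(Z_i)^2+1/500$. Since $g^2\leq R^2$, optional stopping shows that the index of the first
draw above $I$ has mean at most $1+500R^2$. The same argument with $R-g$ applies to the
first draw below $I$. Thus, from any state, the expected time to visit $\cN$ and then $\cY$
is at most some integer $H\leq CR^2$. By Markov's inequality, a passage from $\cN$ to $\cY$
starts in the first $2H$ periods with probability at least $1/2$. Hence
$2H\nu(\cN,\cY)\geq1/2$, and every absorbing class satisfies
\begin{equation}\label{eq:up}
\tau\leq C\big(1+(M-2j)^2/M\big).
\end{equation}

\paragraph{First construction.} Let $n^a\geq1$ and $n^c\geq2$. Take $M=n^c$ and $j=1$. The
anti-conformists say `yes' only when $s=0$. All conformists use the rule
$p(s)=q(\min(s,M-1))$ for $0<s<n$. A draw is the size of the state that follows a state
other than $\emptyset$ and $N$. Properties (D1)--(D3) are immediate, so $\tau\leq Cn$. This
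proves the upper bound in (iii) when $n^a\leq5$, since then $n\leq C(1+(n-3n^a)_+^2/n)$. It
also justifies the second comment after Theorem~\ref{th:main}.

\paragraph{Second construction.} Let $n^a\geq6$ and $n^c\geq2n^a-1$. Put
\[
k=\lfloor n^a/2\rfloor,\qquad M=n^c-2k-2,\qquad j=k-2 .
\]
Then $j\geq1$, $M\geq n/6$, and $1\leq M-2j=n^c-4k+2\leq n-3n^a+4$. We let $M$ conformists
share a rule $p$. The other $2k+2$ conformists and the anti-conformists are deterministic.
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|}\hline
present size & $p(s)$ & other conformists & anti-conformists & next size\\ \hline
$1\leq s<2k$ & $0$ & $0$ & $2k$ & $2k$\\
$s=2k$ & $0$ & $k-1$ & $2k$ & $3k-1$\\
$2k<s<3k-1$ & $0$ & $k-1$ & $k$ & $2k-1$\\ \hline
$3k-1\leq s\leq n^c-k+1$ & $q(s-2k-1)$ & $k+1$ & $k$ & $2k+1+Z$\\ \hline
$n^c-k+1<s<n^c$ & $1$ & $k+3$ & $k$ & $n^c+1$\\
$s=n^c$ & $1$ & $k+3$ & $0$ & $n^c-k+1$\\
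$s>n^c$ & $1$ & $2k+2$ & $0$ & $n^c$\\ \hline
\end{tabular}
\end{center}
The three central columns have the required monotonicity. The middle row applies exactly
when $s-2k-1\in I$, and it produces a draw $Z\sim\Bin(M,q(s-2k-1))$.

A draw in $I$ keeps the size in the middle row. A draw below $I$ leads to the third row,
and then to the sizes $2k-1$, $2k$, $3k-1$, where the state of size $2k$ belongs to $\cN$.
A draw above $I$ leads to the fifth row, and then to the sizes $n^c+1$, $n^c$, $n^c-k+1$,
where the state of size $n^c$ belongs to $\cY$. From any state, the middle row is reached
within four periods. So (D1)--(D3) hold, and (\ref{eq:up}) completes the proof of (iii).

\subsection{Common influenceability parameters}

The lower bounds hold for all pure societies. For the upper bounds, take one of the
societies constructed above, all of whose absorbing classes satisfy
$\nu(\cN,\cY)\geq\nu_0$, say. For $0<\varepsilon<1$, replace $p_i(s)$ by
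\[
(1-\varepsilon)p_i(s)+\varepsilon s/n\quad(i\in N^c),\qquad
(1-\varepsilon)p_i(s)+\varepsilon(1-s/n)\quad(i\in N^a).
\]
The new rules take values in $(0,1)$ for $0<s<n$. So the new society has common
influenceability parameters, and $2^N$ is its only absorbing class.

Along a sequence $\varepsilon\to0$, its stationary distribution converges to a stationary
distribution of the original chain, which is a mixture of those of the original absorbing
classes. The probability that a passage starts at time 0 is a sum, over finite paths, of
nonnegative terms that are continuous in the initial distribution and the transition
probabilities. By Fatou's lemma, the lower limit of the frequencies along the sequence is
at least $\nu_0$. Hence the restricted infimum of $\tau$ is at most $1/\nu_0$. \qed

\end{document}
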